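# ESTIMATING POTENTIAL FUNCTIONS OF ONE-DIMENSIONAL GIBBS STATES WITH ONE MARTINGALE INEQUALITY

Claude

*Autonomous unpublished manuscript*

**SUMMARY**

A short proof is given of Ji's theorem that the normalized potential of a one-dimensional Gibbs state can be estimated from one sample path, uniformly and almost surely. The proof consists of one application of the Azuma–Hoeffding inequality and an induction on the length of a word. It also gives Ji's convergence rate for a wider range of step-lengths.

*Key Words and Phrases:* Gibbs state, strong consistency, reversed martingale

*Running Title:* A Short Consistency Proof for Gibbs Potentials

## 1. Introduction and Background

Let $X=(X_0,X_1,\dots)$ be a sequence of symbols from $\{1,\dots,r\}$, $r\ge 2$, whose law is the Gibbs state $\mu_f$ of a Hölder continuous potential $f$. When $f$ is normalized, $e^{f(x)}$ is the conditional probability of $x_0$ given $x_1,x_2,\dots$. It is therefore natural to estimate it by the ratio of the sample counts of the words $x_0\cdots x_{m-1}$ and $x_1\cdots x_{m-1}$. Ji [9] proved that this ratio converges to $e^f$ uniformly and almost surely when $m$ grows at a suitable logarithmic rate.

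The proof in [9] compares each count with its expectation. It uses the weak Bernoulli property, covariance and third-moment estimates, and a splitting into long and short blocks. The same comparison can now be made with the concentration inequalities of Maume-Deschamps [10] or of Chazottes, Gallo and Takahashi [5], which rest on weak dependence or coupling estimates.

Another known approach centers the numerator by conditional probabilities, which produces a martingale; see Garivier and Leonardi [6] and Oliveira [11]. This bounds the error in terms of the random denominator, and a second probabilistic estimate is then needed to show that the denominator is large. That estimate comes from mixing in [6], and from hitting times in Skórski's work on finite-memory chains [12]. Closest to the present paper is Alquier and Doukhan [1, Section 4.2], on a functional of the same ratios. They also have two estimates, but the second involves only the smallest transition probability. Thus neither the martingale nor the use of positivity in place of mixing is new here.

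Our observation is that no second estimate is needed. The inequality that compares numerator and denominator also says that adding a symbol to a word preserves a fixed fraction of its count, up to a small error. The empty word occurs $n$ times, so iteration bounds every denominator from below. We need no stopping times, self-normalized inequalities, blocks or mixing, and we never compare a count with its expectation.

The theorems are stated in Section 2 and proved in Section 3, and the rate follows in Section 4. Section 5, which is not used in those proofs, recovers the large deviation bounds of [9]. We first fix the background.

(1) **Sequences and words:** Let $\Sigma^+=\{1,\dots,r\}^{\{0,1,\dots\}}$, with shift $\sigma$. For a word $w$ of length $|w|\ge0$, let $[w]$ be the set of sequences beginning with $w$, and $I_w$ its indicator. Placing a symbol $s$ in front of $w$ or of $x\in\Sigma^+$ gives $sw$ or $sx$. Fix $\rho\in(0,1)$, and for real functions on $\Sigma^+$ put

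$$\operatorname{var}_k f=\sup\{|f(x)-f(y)|: x_i=y_i \text{ for } i<k\},\qquad \|f\|_\rho=\|f\|_\infty+\sup_{k\ge1}\rho^{-k}\operatorname{var}_k f .$$

(2) **Normalized potentials:** Let $\mathcal H$ consist of all $f$ with $\|f\|_\rho<\infty$ and $\sum_s e^{f(sx)}=1$ for every $x$. For $f\in\mathcal H$ write $g=e^f$. Since $f<0$ and $r\ge2$,

$$(1.1)\qquad \kappa:=\min g=e^{-\|f\|_\infty}\le\tfrac12,\qquad \operatorname{var}_k g\le\operatorname{var}_k f .$$

(3) **Gibbs states:** Let $\mathcal L\varphi(x)=\sum_s g(sx)\varphi(sx)$. For $f\in\mathcal H$, the Gibbs state $\mu_f$ is the $\sigma$-invariant probability measure with $\mathcal L^*\mu_f=\mu_f$ (see [3]). We write $P$ and $E$ for probability and expectation under $\mu_f$, and $\mathcal G_j$ for the $\sigma$-field generated by $X_j,X_{j+1},\dots$. The identity $\mathcal L(\varphi\cdot\psi\circ\sigma)=\psi\,\mathcal L\varphi$ gives $\int\varphi\cdot\psi\circ\sigma\,d\mu_f=\int\psi\,\mathcal L\varphi\,d\mu_f$ for continuous $\varphi,\psi$. By stationarity, for $j\ge1$,

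$$(1.2)\qquad E\big(\varphi(\sigma^{j-1}X)\mid\mathcal G_j\big)=\mathcal L\varphi(\sigma^jX),\quad\text{and in particular}\quad P(X_{j-1}=s\mid\mathcal G_j)=g(s\,\sigma^jX).$$

(4) **Azuma–Hoeffding inequality** ([2], [8]): If $\xi_1,\dots,\xi_n$ are martingale differences with $|\xi_i|\le D$, then

$$(1.3)\qquad P(|\xi_1+\dots+\xi_n|>t)\le2\exp\big(-t^2/(2nD^2)\big),\qquad t>0.$$

Indeed, by convexity the conditional mean of $e^{u\xi_i}$ is at most $\cosh(uD)\le e^{u^2D^2/2}$. One iterates this and applies Markov's inequality with $u=\pm t/(nD^2)$.

## 2. The Estimators of $e^f$ and Their Consistency

Let $X(n)$ be the periodic sequence obtained by repeating the sample $X_0,\dots,X_{n-1}$, and put

$$N(w)=\sum_{j=0}^{n-1}I_w(\sigma^jX(n))=\sum_{j=1}^{n}I_w(\sigma^jX(n)).$$

The empty word has count $n$. The estimator of [9] with step-length $m$ is

$$(2.1)\qquad T_n(y)=\frac{N(y_0y_1\cdots y_{m-1})}{N(y_1\cdots y_{m-1})},\qquad y\in\Sigma^+,$$

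with $T_n(y)=0$ when the denominator vanishes. The next two statements are Theorems 2.2 and 2.3 of [9].

**Theorem 2.1.** *Let $f\in\mathcal H$ with $\|f\|_\rho\le K$, and put $\bar a=2K/(1-\rho)$. If $m=\lfloor c\log n\rfloor$ with $0<c<1/\bar a$, then*

$$(2.2)\qquad \|T_n-e^f\|_\infty\to0\quad\text{a.s.}$$

**Theorem 2.2.** *Let $m=\lfloor c_n\log n\rfloor$, where $c_n\to0$ and $c_n\log n\to\infty$. Then (2.2) holds for every $f\in\mathcal H$.*

The condition $c_n\log n\to\infty$ appears parenthetically in [9]. It is necessary unless $f$ depends on finitely many coordinates, because $T_n$ depends on only $m$ of them.

## 3. An Exponential Bound for the Estimation Error

Throughout this section $f\in\mathcal H$ and $1\le m\le n$.

**Lemma 3.1.** *Let $\Delta\ge4m$. Outside an event of probability at most $4r^m e^{-\Delta^2/(8n)}$, every symbol $s$ and every word $w$ with $|w|<m$ satisfy*

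$$(3.1)\qquad |N(sw)-\bar g(sw)N(w)|\le\Delta,$$

*where $\bar g(sw)$ is a random number between the minimum and the maximum of $g$ on $[sw]$.*

**Proof.** Consider

$$M=\sum_{j=1}^nI_w(\sigma^jX)\big(I\{X_{j-1}=s\}-g(s\,\sigma^jX)\big).$$

The $j$-th term is $\mathcal G_{j-1}$-measurable and bounded by $1$ in absolute value. By (1.2) it has mean zero given $\mathcal G_j$. Read in the order $j=n,\dots,1$, the terms are therefore martingale differences, and (1.3) gives $P(|M|>\Delta/2)\le2e^{-\Delta^2/(8n)}$. There are $r+\dots+r^m\le2r^m$ words $sw$, so outside an event of the stated probability $|M|\le\Delta/2$ for all of them.

Let $\bar g(sw)$ be the average of $g(s\,\sigma^jX)$ over those $j\in\{1,\dots,n\}$ with $\sigma^jX\in[w]$. If there are none, take any value of $g$ on $[sw]$. Then

$$M=\sum_{j=0}^{n-1}I_{sw}(\sigma^jX)-\bar g(sw)\sum_{j=1}^nI_w(\sigma^jX).$$

Replacing $X$ by $X(n)$ in the two sums turns them into $N(sw)$ and $N(w)$, and affects only the last $|w|$ terms of each. Hence the left side of (3.1) is at most $|M|+2m\le\Delta$. ∎

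The same inequalities bound the denominators.

**Lemma 3.2.** *If (3.1) holds for all $s$ and all $|w|<m$, then*

$$(3.2)\qquad N(w)\ge n\kappa^{|w|}-2\Delta\qquad\text{for all } |w|\le m.$$

**Proof.** This is true for the empty word. If it is true for $w$ and $|w|<m$, then (3.1) and $\kappa\le\frac12$ give

$$N(sw)\ge\kappa N(w)-\Delta\ge n\kappa^{|w|+1}-(2\kappa+1)\Delta\ge n\kappa^{|w|+1}-2\Delta.\qquad ∎$$

**Theorem 3.3.** *If $0<\epsilon\le\frac12$ and $\epsilon n\kappa^m\ge4m$, then*

$$(3.3)\qquad P\big(\|T_n-e^f\|_\infty>\epsilon+\operatorname{var}_mf\big)\le4r^m\exp(-\epsilon^2n\kappa^{2m}/8).$$

**Proof.** Take $\Delta=\epsilon n\kappa^m$ and work outside the exceptional event of Lemma 3.1. Given $y$, put $s=y_0$ and $w=y_1\cdots y_{m-1}$. By (3.2), $N(w)\ge n\kappa^m(\kappa^{-1}-2\epsilon)\ge n\kappa^m$. Dividing (3.1) by $N(w)$ gives $|T_n(y)-\bar g(sw)|\le\epsilon$. Since $y\in[sw]$, (1.1) gives $|\bar g(sw)-g(y)|\le\operatorname{var}_mf$. ∎

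**Corollary 3.4.** *Suppose that $1\le m\le c\log n$ for large $n$, and that $0<\beta<\frac12-c\|f\|_\infty$. Then almost surely, for all large $n$,*

$$(3.4)\qquad \|T_n-e^f\|_\infty\le n^{-\beta}+\operatorname{var}_mf .$$

**Proof.** Take $\epsilon=n^{-\beta}$. Then $\epsilon\sqrt n\,\kappa^m\ge n^\eta$, where $\eta=\frac12-c\|f\|_\infty-\beta>0$. For large $n$ Theorem 3.3 therefore applies, and its bound is at most $4n^{c\log r}\exp(-n^{2\eta}/8)$. This is summable, so the Borel–Cantelli lemma gives (3.4). ∎

**Proof of Theorem 2.1 and Theorem 2.2.** In Theorem 2.1 we have $c\|f\|_\infty\le cK<c\bar a/2<\frac12$. In Theorem 2.2, fix any $c>0$ with $c\|f\|_\infty<\frac12$; then $m\le c\log n$ for large $n$. In both cases (3.4) holds for some $\beta>0$, and its right side tends to zero because $m\to\infty$. ∎

**Remark 3.5.** An extension to sequences with forbidden transitions is mentioned without proof in [9]. For an irreducible aperiodic transition matrix, the argument above needs only a new start for the induction. Lemma 3.1 holds, with the same proof, for admissible $sw$ with $w$ nonempty. We still have $\kappa\le\frac12$, since some symbol has two predecessors.

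Apply that lemma with $m+r$ in place of $m$ and with $\Delta=\epsilon n\kappa^{m+r}/(2r)$. Start the induction at a symbol $b$ with $N(b)\ge n/r$. Any admissible $w$ of length $m-1\ge1$ is the beginning of an admissible word $w'$ that ends in $b$ and has length at most $m+r$. Hence

$$N(w)\ge N(w')\ge n\kappa^{m+r}/r-2\Delta\ge\Delta/\epsilon,$$

and Corollary 3.4 follows as before for $m\ge2$.

## 4. Remark on the step-length and the convergence rate

Balancing the two terms in (3.4) gives the rate.

**Theorem 4.1.** *Let $f\in\mathcal H$ with $\|f\|_\rho\le K$. Let $\lambda>0$ and $m=\lfloor c\log n\rfloor$, where*

$$(4.1)\qquad \frac{\lambda}{\log(1/\rho)}<c<\frac{1-2\lambda}{2K}.$$

*Then $n^\lambda\|T_n-e^f\|_\infty\to0$ a.s.*

**Proof.** By the second inequality in (4.1), we may use (3.4) with some $\beta\in(\lambda,\frac12-cK)$. By the first,

$$\operatorname{var}_mf\le K\rho^m\le K\rho^{-1}n^{-c\log(1/\rho)}=o(n^{-\lambda}).\qquad ∎$$

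This contains Theorem 4.1 of [9], which has the larger constant $\bar a$ in place of $2K$. The condition of [9] can be met exactly when $\lambda<\Lambda$, and (4.1) exactly when $\lambda<\Lambda'$, where

$$\Lambda=\Big(2+\frac{\bar a}{\log(1/\rho)}\Big)^{-1}<\Lambda'=\Big(2+\frac{2K}{\log(1/\rho)}\Big)^{-1}.$$

It is conjectured at the end of [9] that, for $\lambda\ge\Lambda$, no estimator has error $o(n^{-\lambda})$ almost surely for every $f\in\mathcal H$ with $\|f\|_\rho\le K$. Theorem 4.1 disproves this for $\Lambda\le\lambda<\Lambda'$. We do not claim that $\Lambda'$ is optimal.

## 5. Remark on the large deviations of word counts

In [9], consistency is deduced from a large deviation bound for counts about their expectations. We have not needed that bound, but it too follows from (1.3) after one more lemma.

Fix $f\in\mathcal H$ and a word $w$ of length $m\ge1$, and put $B=\exp(\sum_{i\ge1}\operatorname{var}_if)$. The lemma is a summed form of the coupling argument of Bressaud, Fernández and Galves [4]. The martingale decomposition after it follows Gordin [7]. Up to constants, the resulting inequality (5.2) is a case of the results of [5].

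**Lemma 5.1.** $\ \sum_{k\ge0}\operatorname{var}_0(\mathcal L^kI_w)\le Bm$.

**Proof.** For $i\ge0$ put $q_i=\exp(-\operatorname{var}_{i+1}f)$. If $x$ and $x'$ share their first $i$ coordinates, the probability vectors $(g(sx))_s$ and $(g(sx'))_s$ both dominate $(q_ig(sx))_s$, and each remainder has mass $1-q_i$. Hence, for continuous $\varphi$,

$$\operatorname{var}_i\mathcal L\varphi\le q_i\operatorname{var}_{i+1}\varphi+(1-q_i)\operatorname{var}_0\varphi .$$

Fix $\ell$ and let $V_i=\sum_{k=0}^\ell\operatorname{var}_i(\mathcal L^kI_w)$. Summation gives $V_i\le\operatorname{var}_iI_w+q_iV_{i+1}+(1-q_i)V_0$, that is,

$$V_0-V_{i+1}\le q_i^{-1}\big(V_0-V_i+\operatorname{var}_iI_w\big).$$

Since $\sum_i\operatorname{var}_iI_w\le m$ and $\prod_iq_i^{-1}=B$, iteration from $i=0$ yields $V_0-V_i\le Bm$. By uniform continuity $V_i\to0$ as $i\to\infty$. Thus $V_0\le Bm$ for every $\ell$. ∎

**Theorem 5.2.** *Let $f\in\mathcal H$, $1\le m\le c\log n$, $0<\gamma<1-2c\|f\|_\infty$ and $\delta>0$. Put $Z_j=I_w(\sigma^jX(n))-\mu_f[w]$. Then for all large $n$, uniformly over words $w$ of length $m$ and sets $J\subset\{0,\dots,n-1\}$,*

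$$(5.1)\qquad P\Big(\Big|\sum_{j\in J}Z_j\Big|>\delta n\mu_f[w]\Big)\le e^{-\delta n^\gamma}.$$

**Proof.** Let $S=\sum_{j\in J}(I_w(\sigma^jX)-\mu_f[w])$ and $h_i=\sum_{j\in J,\,j\le i}\mathcal L^{i-j}I_w$. Since $h_{-1}=0$ and $h_i-\mathcal Lh_{i-1}=I\{i\in J\}I_w$,

$$S=\sum_{i=0}^{n-2}\Big(h_i(\sigma^iX)-\mathcal Lh_i(\sigma^{i+1}X)\Big)+\Big(h_{n-1}(\sigma^{n-1}X)-\int h_{n-1}\,d\mu_f\Big).$$

By (1.2), these $n$ terms, read backwards, are martingale differences. Each is a value of some $h_i$ minus an average of values of that $h_i$, so by Lemma 5.1 it is at most $Bm$ in absolute value. By (1.3),

$$(5.2)\qquad P(|S|>t)\le2\exp\big(-t^2/(2nB^2m^2)\big).$$

Now $|S-\sum_{j\in J}Z_j|\le m$, and (1.2) gives $\mu_f[w]\ge\kappa^m\ge n^{-c\|f\|_\infty}$. Take $t=\delta n\kappa^m/2$, which exceeds $m$ for large $n$. The probability in (5.1) is then at most $2\exp\big(-\delta^2n^{1-2c\|f\|_\infty}/(8B^2m^2)\big)$, and this is eventually smaller than $e^{-\delta n^\gamma}$. ∎

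Taking for $J$ the union of the long blocks of [9] gives Theorem 3.7 of that paper. Taking $J=\{0,\dots,n-1\}$ gives its Corollary 3.8.

## REFERENCES

[1] Alquier, P. and Doukhan, P. (2026). Empirical concentration for chains with infinite memory. arXiv:2610.32265.

[2] Azuma, K. (1967). Weighted sums of certain dependent random variables. *Tôhoku Math. J.* 19, 357–367.

[3] Bowen, R. (1975). *Equilibrium States and the Ergodic Theory of Anosov Diffeomorphisms*. Lecture Notes in Math. 470. Springer.

[4] Bressaud, X., Fernández, R. and Galves, A. (1999). Decay of correlations for non-Hölderian dynamics. A coupling approach. *Electron. J. Probab.* 4, no. 3.

[5] Chazottes, J.-R., Gallo, S. and Takahashi, D.Y. (2023). Gaussian concentration bounds for stochastic chains of unbounded memory. *Ann. Appl. Probab.* 33. arXiv:2001.06633.

[6] Garivier, A. and Leonardi, F. (2011). Context tree selection: a unifying view. *Stochastic Process. Appl.* 121. arXiv:1011.2424.

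[7] Gordin, M.I. (1969). The central limit theorem for stationary processes. *Soviet Math. Dokl.* 10, 1174–1176.

[8] Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 13–30.

[9] Ji, C. Estimating potential functions of one-dimensional Gibbs states under constraints. Department of Statistics, University of North Carolina, Chapel Hill.

[10] Maume-Deschamps, V. (2006). Exponential inequalities and estimation of conditional probabilities. In *Dependence in Probability and Statistics*, Lecture Notes in Statist. 187. Springer.

[11] Oliveira, R.I. (2015). Stochastic processes with random contexts: a characterization and adaptive estimators for the transition probabilities. *IEEE Trans. Inform. Theory* 61. arXiv:1309.2819.

[12] Skórski, M. (2026). Learning finite-memory binary sources. arXiv:2610.40845.
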